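# Two-sample testing for Markov sequence models of any length

Claude

*Autonomous unpublished manuscript*

## Abstract

How many sequences are needed to tell whether two datasets have the same distribution? We study this question for lag $L$ Markov models with a stop symbol, over a fixed alphabet. Suppose each model has at most $d$ possible kmer-to-base transitions, whose locations are unknown, and an exponential length tail with scale $\ell\in[1,\infty]$. We show that a Hellinger distance $\epsilon$ can be detected from
$$\min\left\{\frac{(d\ell)^{2/3}}{\epsilon^{8/3}},\ \frac{d^{3/4}\ell^{1/4}}{\epsilon^{2}},\ \frac{d^{4/5}}{\epsilon^{2}}\right\}$$
sequences, up to a factor $O(\log^3(d/\epsilon))$. No mixing condition or lower bound on probabilities is needed. The rate is optimal up to powers of $\log d$ when $C\log d\le L\le\log^2 d$, $\ell\ge L^2$ and $\epsilon\le1/4$.

We then let the lag be unbounded. The two-sample Bayes factor of the Bayesian embedded autoregressive (BEAR) model, with Dirichlet parameters bounded away from zero and infinity, is inconsistent for every prior on lags. In contrast, an adaptive version of our test keeps its level under every null and is consistent against every alternative. On Markov models it attains the rate above up to logarithmic factors.

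## A Theory introduction

Amin, Weinstein and Marks [1] compare sequencing datasets using a Bayes factor built from Markov models. They prove consistency as the amount of data grows, with the lag bounded and the distributions fixed. This leaves two questions. In the finite-lag case, the number of transitions can exceed the number of sequences, so we need to know how much data a comparison requires. In the infinite-lag case, we need to know whether the bound on the lag can be removed.

The first question is well understood when each observation is a single letter from an alphabet of size $d$. At constant separation, $d^{2/3}$ samples are necessary and sufficient [2, 3]. In Hellinger distance the rate is $\min\{d^{2/3}\epsilon^{-8/3},d^{3/4}\epsilon^{-2}\}$ [4, 5]. Product distributions have exponent $3/4$ [6, 7]. Published bounds for Bayesian networks concern vectors of fixed length and grow with that length, and the sharpest ones assume that probabilities are not too small [6, 7, 8, 9]. Work on single Markov trajectories, such as [10], tests against a known chain under structural assumptions. We know of no published two-sample bound for general terminating chains that is both sublinear in $d$ and uniform in sequence length.

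We show that the answer is governed by
$$\Psi(d,\ell,\epsilon)=\min\left\{(d\ell)^{2/3}\epsilon^{-8/3},\ d^{3/4}\ell^{1/4}\epsilon^{-2},\ d^{4/5}\epsilon^{-2}\right\}.\tag{1}$$
The upper bound holds for all lags and length scales. The lower bound matches it up to logarithmic factors for $C\log d\le L\le\log^2d$, $\ell\ge L^2$ and $\epsilon\le 1/4$. In this range, at constant separation, the cost rises from $d^{2/3}$ to $d^{4/5}$ as sequences lengthen. It stops rising at $\ell\approx d^{1/5}$.

Section B constructs the test and Section C proves the lower bound. Section D treats unbounded lags, first for the BEAR Bayes factor and then for our test. Sections B, C and D.1 can be read independently.

### A.1 Notation

We follow the notation of [1]. The alphabet $\mathcal B$ is fixed and includes two letters called $0$ and $1$. Let $\tilde{\mathcal B}=\mathcal B\cup\{\mathtt{stop}\}$, and let $S$ be the set of finite sequences ending in $\mathtt{stop}$. The length $|X|$ includes this symbol.

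A model $p\in\mathcal M_L$ draws each letter from a vector $v_k$, where the kmer $k$ consists of the previous $L$ letters, padded on the left with $\emptyset$. It must stop almost surely. Write $\#k$ for the number of letters drawn from $v_k$, and $\#(k,b)$ for the number of these equal to $b$. The set of transitions $(k,b)$ that occur with positive probability is $\mathrm{supp}_L(p)$. The squared Hellinger distance is $H^2(p,q)=1-\sum_X\sqrt{p(X)q(X)}$.

**Definition 1.** For $\ell\in[1,\infty]$, let
$$\mathcal M_L(d,\ell)=\{p\in\mathcal M_L:\ |\mathrm{supp}_L(p)|\le d,\ \mathbb E_p\exp(|X|/\ell)\le3\}.$$
The length condition is vacuous for $\ell=\infty$. Consider randomized tests that receive $N$ independent sequences from each of $p,q\in\mathcal M_L(d,\ell)$. Define $N^*(L,d,\ell,\epsilon)$ as the least $N$ for which some test has error probability at most $1/10$ whenever $p=q$ or $H(p,q)\ge\epsilon$.

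Outside Section D.1, the constants $C,c$ and those implicit in $\lesssim$ depend only on $|\mathcal B|$. We write $\wedge$ for minimum and $\vee$ for maximum.

## B Testing in the finite $L$ case

In this section we build a test that attains (1). Frequently visited kmers supply independent letters, to which a known test applies. Rare kmers cause two difficulties. Two sequences may share many of them, which correlates the counts. Also, one sequence may loop through a rare kmer arbitrarily often, so a tiny change in its transition probabilities can matter. We address the first difficulty by limiting the number of rare kmers taken from each sequence, and the second by compressing their counts.

Fix $d\ge2$, $\epsilon\le1/2$ and $p,q\in\mathcal M_L(d,\ell)$, and put $\Lambda=\log(d/\epsilon)$. For $r\in\{p,q\}$, let $\rho^r_k=r(\#k\ge1)$ and $\mu_k^r=\mathbb E_r\#k$. Given a visit to $k$, the count $\#k$ is geometric; call its mean $M^r_k$. If both models can reach $k$, set
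$$M_k=M_k^p\vee M_k^q,\qquad\delta_k=H^2(v^p_k,v^q_k).$$
Otherwise set $M_k=1$ and $\delta_k=0$.

We use a standard representation of Markov chains [11]. Each kmer $k$ has its own infinite list of independent draws from $v_k$. Sequences are generated by reading the next unused entry from the list of the current kmer.

### B.1 Frequent and rare kmers

Let $g=C_0\log d$, and divide the data into batches of $n\ge g\vee\epsilon^{-2}$ sequences. Within a batch, let $V_k$ be the number of sequences that visit $k$, and $T_k$ the total number of visits. Call the batch *regular* if each $k$ satisfies one of the following:

- $n\rho_k\ge g/16$, and $V_k$ and $T_k$ are within a factor 2 of their means;
- $n\rho_k<g/16$ and $V_k<g/4$.

Here $V_k$ is binomial and $T_k$ is a sum of $V_k$ iid geometric variables. Chernoff bounds and a union bound show that a batch is regular with probability at least $0.999$ if $C_0$ is large.

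Take one pilot batch from each model. Call $k$ *frequent* if $V_k^p\vee V_k^q\ge g$, and *rare* otherwise. The pilots *disagree* if $V_k^p/V_k^q$ or $T_k^p/T_k^q$ lies outside $[1/4,4]$ for some frequent $k$. Set $m_k=T_k^p\wedge T_k^q$ and $\kappa=2g/n$.

**Lemma 1.** *Say both pilots are regular. If $p=q$, they do not disagree. If they do not disagree, then for $r\in\{p,q\}$ every rare $k$ has $\rho_k^r\le\kappa$, and every frequent $k$ has*
$$n\rho_k^r\ge g/16,\qquad m_k\ge g/4,\qquad m_k/2\le n\mu_k^r\le8m_k.$$

*Proof.* If $p=q$, a frequent kmer falls under the first case of regularity in both pilots, so both ratios lie in $[1/4,4]$. If the pilots do not disagree, a frequent kmer has $V_k^r\ge g/4$ for both $r$. The first case then applies to both pilots, and $T_k^r\in[m_k,4m_k]$. Finally, $n\rho_k^r>2g$ would force $V_k^r>g$. $\square$

From now on we condition on pilots for which these conclusions hold. Define
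$$s=\lfloor3d\kappa/\epsilon^2\rfloor\wedge\lceil\ell\log(9/\epsilon^2)\rceil.$$
The expected number of distinct rare kmers in a sequence is at most $d\kappa$, and $r(|X|>s)\le3e^{-s/\ell}$. Under either model, a sequence therefore contains more than $s$ distinct rare kmers with probability at most $\epsilon^2/3$.

A sequence *selects* the first $s$ distinct rare kmers that it visits. Let $\tilde\rho^r_k$ be the probability that $k$ is selected. The next lemma localizes the distance between $p$ and $q$, using the geometric mean kernel of Kazakos [12].

**Lemma 2.**
$$H^2(p,q)\le\frac{\epsilon^2}3+\sum_{k\text{ frequent}}\sqrt{\mu_k^p\mu_k^q}\,\delta_k+\sum_{k\text{ rare}}(\tilde\rho_k^p\vee\tilde\rho_k^q)(1\wedge M_k\delta_k).\tag{2}$$

*Proof.* Consider a chain that, at $k$, emits $b$ with probability $\sqrt{v^p_{k,b}v^q_{k,b}}$ and dies with the remaining probability $\delta_k$. Its probability of emitting a prefix is the geometric mean of the probabilities under $p$ and $q$. By Cauchy–Schwarz, the total over any collection of prefixes is at most the geometric mean of the two totals. In particular the chain cannot run forever, so it dies with probability $H^2(p,q)$.

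We apply the same bound three times. The expected number of visits to a frequent $k$ is at most $\sqrt{\mu_k^p\mu_k^q}$. The probability of reaching an $(s+1)$-th distinct rare kmer is at most $\epsilon^2/3$. The probability of selecting a rare $k$ is at most $\sqrt{\tilde\rho^p_k\tilde\rho^q_k}$. Starting from $k$, the chain makes at most $\sqrt{M_k^pM_k^q}$ visits to $k$ in expectation, so it dies there with probability at most $1\wedge M_k\delta_k$. These cases cover every way of dying. $\square$

### B.2 Compressing the counts

Fix a transition $(k,b)$ and a sequence with $t=\#k\ge1$ and $a=\#(k,b)$. Let $j=\lfloor\log_2t\rfloor$. Perform two independent random roundings:

- round $t$ to $\tilde t\in\{2^j,2^{j+1}\}$, with mean $t$;
- round $a/t$ to a neighboring point $\tilde v$ of the grid $\{i^22^{-j}:i=0,1,\dots\}$, with mean $a/t$.

Call $F_{k,b}=(j,\tilde t,\tilde v)$ the *fingerprint*. It has few likely values, however large $t$ is, yet it retains the signal in (2).

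**Lemma 3.** *Say both models can reach $k$. Let $P$ and $Q$ be the laws of $F_{k,b}$ under $p$ and $q$, given a visit to $k$.*

*1) $\mathrm{TV}(P,Q)\ge\frac1{256}\left(1\wedge M_k\big(\sqrt{v^p_{k,b}}-\sqrt{v^q_{k,b}}\big)^2\right)$.*

*2) For $\eta\le1/2$, each of $P$ and $Q$ puts mass at least $1-\eta$ on a set of at most $C\log^2(1/\eta)$ values.*

*Proof.* 1) Write $u=v^p_{k,b}$ and $v=v^q_{k,b}$. By symmetry assume $M:=M_k^q\ge M_k^p$.

If $a=0$ then $\tilde v=0$. Otherwise the grid spacing at $a/t$ is at most $3\sqrt a\,2^{-j}$. Thus $G=\tilde t(\tilde v-u)$ satisfies
$$\mathbb E[G\mid a,t]=a-ut,\qquad|G|\le2|a-ut|+6\sqrt a.$$
The count $t$ is a stopping time for the list at $k$, given all other lists. Wald's identities give $\mathbb E_Qa=vM$ and $\mathbb E_Q(a-vt)^2\le vM$, and likewise under $P$. Also $\mathbb E_Qt^2\le2M^2$. Hence
$$\mathbb E_PG=0,\qquad\mathbb E_QG=(v-u)M,$$
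$$\|G\|_{L^2(P)}\le8\sqrt{uM},\qquad\|G\|_{L^2(Q)}\le8\sqrt{vM}+3|v-u|M.$$
A maximal coupling and Cauchy–Schwarz now give
$$|v-u|M\le\sqrt{\mathrm{TV}(P,Q)}\left(8\sqrt M(\sqrt u+\sqrt v)+3|v-u|M\right).$$
If $\mathrm{TV}(P,Q)>1/36$ we are done. Otherwise we absorb the last term into the left side and obtain $16\sqrt{\mathrm{TV}(P,Q)}\ge\sqrt M|\sqrt u-\sqrt v|$.

2) We treat $Q$; the argument for $P$ is identical. With probability at least $1-\eta/2$, the geometric variable $t$ lies in $[\eta M/4,\ 1+M\log(4/\eta)]$. This leaves $O(\log(1/\eta))$ values of $j$.

For each such $j$, apply Bernstein's maximal inequality to the first $2^{j+1}$ entries of the list. Outside an event of probability $2e^{-x}$, if $\lfloor\log_2t\rfloor=j$ then $|a-vt|\le2\sqrt{2^jvx}+x$. This implies $|\sqrt a-\sqrt{vt}|\le3\sqrt x$, so the grid index of $\tilde v$ is within $3\sqrt x+1$ of $\sqrt{2^jv}$. Take $x=C\log(1/\eta)$ and sum over $j$. $\square$

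Let $\Phi(X)$ be the binary vector with a one at $(k,b,F_{k,b})$ for each selected $k$ and each $b\in\tilde{\mathcal B}$. It has at most $|\tilde{\mathcal B}|s$ nonzero entries.

### B.3 The test and its rate

For frequent kmers we use Theorem 5 of Daskalakis, Kamath and Wright [5], with its error reduced by repetition.

**Theorem 4** ([5])**.** *For two unknown distributions on $D$ points, equality can be distinguished from Hellinger distance at least $\tilde\epsilon$, with error at most $0.01$, using $C\min\{D^{3/4}\tilde\epsilon^{-2},D^{2/3}\tilde\epsilon^{-8/3}\}$ samples from each.*

The $D$ points need not be known, since observed values can be relabeled by a uniformly random injection into $\{1,\dots,D\}$.

**Algorithm 1** (Two-sample test)

*Input:* four batches of $n$ sequences from each model, and the parameters $L,d,\ell,\epsilon$.

1. Use the first batches as pilots. Reject if they disagree.
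2. Let $m=\sum_{k\text{ frequent}}m_k$. For each model, draw $\lfloor m/8\rfloor$ frequent kmers independently with probabilities $m_k/m$. Pair each draw with the next unused letter that followed that kmer in the second batch. Reject if the test of Theorem 4 rejects on these pairs, with $D=2d$ and $\tilde\epsilon^2=n\epsilon^2/(24m)$.
3. Let $D_1$ be the difference between the two sample means of $\Phi$ in the third batches, and define $D_2$ from the fourth batches. Reject if $\langle D_1,D_2\rangle\ge\zeta/2$, where $\zeta=c_0\epsilon^4/(d\Lambda^2)$.
4. Otherwise accept. A step that cannot be carried out is skipped.

**Theorem 5.** *For all $L\ge1$, $d\ge2$, $\ell\in[1,\infty]$ and $0<\epsilon\le1/2$,*
$$N^*(L,d,\ell,\epsilon)\le C\,\Psi(d,\ell,\epsilon)\log^3(d/\epsilon).$$

*Proof.* Run Algorithm 1 with $n=\lceil C\Lambda^3\Psi\rceil$, and condition on regular pilots. By Lemma 1, a rejection in step 1 is correct, so suppose there is none. If $H(p,q)\ge\epsilon$, one of the two sums in (2) is at least $\epsilon^2/3$. We show that step 2 detects the first sum, that step 3 detects the second, and that both steps rarely reject when $p=q$.

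*Part one: frequent kmers.* If the second batch is regular, it contains at least $m_k/4$ letters following each frequent $k$. Since $m_k\ge g/4$, a Chernoff bound shows that no $k$ is drawn more than $m_k/4$ times, except with probability $0.001$. So, except with probability $0.004$, the pairs in step 2 agree with those read from the infinite lists. The latter are iid from
$$\tilde p(k,b)=\frac{m_k}mv^p_{k,b},\qquad\tilde q(k,b)=\frac{m_k}mv^q_{k,b}.$$
If $p=q$ then $\tilde p=\tilde q$. If the first sum in (2) is at least $\epsilon^2/3$, Lemma 1 gives $H^2(\tilde p,\tilde q)=\sum_km_k\delta_k/m\ge\tilde\epsilon^2$.

Jensen's inequality gives $m\le2n\mathbb E_p|X|\le3n\ell$. The number of samples required by Theorem 4 is therefore
$$\lesssim\frac mn\min\{d^{3/4}\epsilon^{-2},\ d^{2/3}\ell^{1/3}\epsilon^{-8/3}\}\le\frac{m\Psi}n,$$
which is below $\lfloor m/8\rfloor$ for our choice of $n$.

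*Part two: rare kmers.* Let $\Delta=\mathbb E_p\Phi-\mathbb E_q\Phi$, and let $\Delta_k$ be its block of coordinates for $k$. If $p=q$ then $\Delta=0$. Suppose instead that the second sum in (2) is at least $\epsilon^2/3$.

Fix a rare $k$ with $\delta_k>0$, and choose $b$ to maximize the difference in Lemma 3(1). Selection of $k$ is decided at the first visit to $k$. By the strong Markov property, the $(k,b)$ coordinates of $\Delta$ equal $\tilde\rho_k^pP-\tilde\rho_k^qQ$. Say $\tilde\rho_k^q\ge\tilde\rho_k^p$, the other case being symmetric. Let $\mathcal C$ be the set given by Lemma 3(2) for $Q$, with $\eta=c_1/d^2$. Then
$$\sqrt{|\mathcal C|}\,\|\Delta_k\|_2\ge\tilde\rho_k^q\sum_{F\in\mathcal C}(Q(F)-P(F))_+\ge\tilde\rho_k^q\big(c(1\wedge M_k\delta_k)-\eta\big).$$
We have $\sum_k(\tilde\rho_k^p\vee\tilde\rho_k^q)\le2d\kappa\lesssim\epsilon^2d\log d$. For small $c_1$, summing over $k$ therefore gives $\sum_k\|\Delta_k\|_2\gtrsim\epsilon^2/\Lambda$. There are at most $2d$ nonzero blocks, so $\|\Delta\|_2^2\ge\zeta$ if $c_0$ is small.

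It remains to bound the noise. For independent $X,X'$ from either model $r$,
$$\mathbb E\langle\Phi(X),\Phi(X')\rangle^2\lesssim s\sum_{k\text{ rare}}(\rho_k^r)^2\lesssim s\kappa(d\kappa\wedge\ell).$$
The left side is at least the squared Frobenius norm of the covariance of $\Phi$. Let $\sigma$ be the Frobenius norm of the covariance of $D_1$. Since $\kappa\lesssim\Lambda/n$ and $s\lesssim\Lambda(\ell\wedge d/(n\epsilon^2))$,
$$\frac{\sigma^2}{\zeta^2}\lesssim\Lambda^7\min\left\{\frac{d^2\ell^2}{\epsilon^8n^3},\ \frac{d^3\ell}{\epsilon^8n^4},\ \frac{d^4}{\epsilon^{10}n^5}\right\}\le\Lambda^7\left(\frac\Psi n\right)^3.$$
This is arbitrarily small when the constant in $n$ is large. The statistic $\langle D_1,D_2\rangle$ has mean $\|\Delta\|_2^2$ and variance at most $\sigma^2+2\sigma\|\Delta\|_2^2$. By Chebyshev's inequality, step 3 errs with probability at most $0.01$ when $\Delta=0$ or $\|\Delta\|_2^2\ge\zeta$.

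The error probabilities in the proof sum to less than $1/10$. $\square$

## C Optimality in the finite $L$ case

In this section we show that all three regimes of (1) are necessary. The idea is to place the difference between $p$ and $q$ at the boundary between a stretch where two sequences must agree and a stretch where they vary freely. Its effect is then proportional to that of moving the boundary by one position, which random stretch lengths conceal. A third sequence could reveal the boundary by branching off nearby. We arrange the stretches in a tree so that this is unlikely at every scale.

We also add decoys that imitate the few informative observations. Decoys play the role of the heavy symbols in the lower bounds of [2, 4].

### C.1 Sequence models from trees

A *decorated tree* is a rooted tree with at most two children per vertex. Each vertex $v$ owns an ordered list of $a_v\ge1$ *fixed sites* and an ordered list of $b_v\ge1$ *free sites*. The *route* of a leaf passes through the fixed sites from the root down to that leaf, and then through the free sites from the leaf back to the root.

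An *episode* chooses a leaf uniformly and reports a name and a bit for each site on its route. A free site emits a fresh fair bit at every visit. A fixed site always emits the same bit, which is drawn uniformly when the model is constructed.

We use $R$ such trees, called *clusters*, each with at most $U$ sites. The sites of cluster $i$ are named by a uniformly random injection into $\{i\}\times\{1,\dots,U\}$.

**Lemma 6.** *Say $RU\le d$ and $L\ge C\log d$. Any mixture of the clusters and the empty sequence can be encoded as a model in $\mathcal M_L$ with at most $C_1LRU$ transitions. The encoding does not depend on the clusters, and a route with $z$ sites has encoded length at most $Lz/2+1$.*

*Proof.* Encode each name and bit by a block of length $w=\lfloor L/2\rfloor$. The block begins with $1110$, continues with the binary digits of the name and the bit, each followed by $0$, and is padded with zeros.

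The word $111$ occurs only at the start of a block. So the last $L$ letters, with their padding, determine the last complete block and the current partial block. The sites form a Markov chain, and hence these determine the law of the next letter.

A transition overlaps at most four blocks, and each site has at most two successors. Thus each site is the first site of $O(L)$ transitions. $\square$

Fix $s=2^J\ge2$ and an integer $1\le t\le s$. An *informative cluster* is a complete binary tree with $s$ leaves, which have height $0$. For a vertex $v$ at height $h$, draw $a_v$ and $b_v$ independently and uniformly from $\{1,\dots,t_h\}$, where $t_h=2^h\wedge t$.

Each leaf also has one *marked site*, between its fixed and free sites. Under the null, this is a fixed site with the same bit in $p$ and $q$. Under the alternative, it is a fixed site with opposite bits in $p$ and $q$. Everything else is shared. The cluster has at most $U=(2J+3)s$ sites, and each route has at most $5Jt$.

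Now draw $m$ episodes from this cluster. Delete the unvisited vertices, and merge each vertex that has one remaining child with that child, adding their values of $a$ and of $b$. Count marked sites as fixed. The resulting decorated tree, with the assignment of episodes to leaves, is the *skeleton* $\tau$.

Let $\mathsf K(\tau)$ be the law of episodes following these assigned routes, averaged over names and bits. For a measure $\nu$ on skeletons, write $\mathsf K\nu=\sum_\tau\nu(\tau)\mathsf K(\tau)$.

**Lemma 7.** *Fix which of the $m$ episodes come from $p$ and which from $q$. Let $A_m$ and $B_m$ be their joint laws under the null and the alternative, averaged over the informative cluster. Then $A_m=B_m$ for $m\le1$. For $m\ge2$ there is a positive measure $\nu_m$, not depending on which episodes come from which model, such that*
$$|A_m-B_m|\le\mathsf K\nu_m\ \text{ pointwise},\qquad|\nu_m|\le\frac{C3^mJ}{st},$$
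*where $|\nu_m|$ is its total mass. Its skeletons have at most $U$ sites, and at most $5Jt$ sites per route.*

*Proof.* Condition on the decorations and on the chosen leaves. Under the null the episodes have law $\mathsf K(\tau)$. Under the alternative there are three cases.

If all leaves are distinct, each marked bit is seen once and the law is again $\mathsf K(\tau)$.

Let $E_{ij}$ be the event that episodes $i$ and $j$ are the only pair sharing a leaf. If they come from the same model, the law is $\mathsf K(\tau)$. Otherwise their marked bits are opposite, and
$$\mathrm{Unif}\{01,10\}=2\,\mathrm{Unif}\{00,01,10,11\}-\mathrm{Unif}\{00,11\}.$$
The law is therefore $2\mathsf K(\tau')-\mathsf K(\tau)$, where $\tau'$ makes this marked site free. That is, $\tau'$ replaces $(a,b)$ by $(a-1,b+1)$ at the shared leaf of the skeleton.

Let $E_*$ be the event that at least two pairs share leaves. Its probability is at most $m^4/s^2$. Each episode contains one marked bit, so on $E_*$ the law is at most $2^m\mathsf K(\tau'')$, where $\tau''$ makes all marked sites free.

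The pointwise bound thus holds with
$$\nu_m=2\sum_{i<j}\big|\mathbb P(\tau'\in\cdot\,,E_{ij})-\mathbb P(\tau\in\cdot\,,E_{ij})\big|+\mathbb P(\tau\in\cdot\,,E_*)+2^m\mathbb P(\tau''\in\cdot\,,E_*).$$

To bound the mass of the first sum, condition only on leaves for which $E_{ij}$ occurs. Let $v$ be the highest vertex visited by $i$ and $j$ alone, and let $h$ be its height. The uniform pair $(a_v,b_v)$ enters $\tau$ only as an independent summand at the shared leaf. A shift by $(-1,1)$ therefore changes the law of $\tau$ by at most $4/t_h$ in $\ell^1$ norm.

Episodes $i$ and $j$ share a leaf with probability $1/s$. Given this, a particular value $h<J$ requires another episode to enter the sibling of $v$, which has probability at most $m2^h/s$. Since $1/t_h\le1/t+2^{-h}$,
$$\mathbb E[t_h^{-1};E_{ij}]\le\frac1s\left(\frac1t+\frac1s+\frac{mJ}s\right)\le\frac{3mJ}{st}.$$
It follows that $|\nu_m|\lesssim m^3J/(st)+2^mm^4/s^2\lesssim3^mJ/(st)$. Forming $\tau$, $\tau'$ or $\tau''$ adds no sites, which gives the last claim. $\square$

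A *decoy cluster* is built by drawing $m\ge2$ with probability $2^{1-m}$, drawing $\tau$ from $\nu_m/|\nu_m|$, and using its decorated tree in both $p$ and $q$. If $m$ episodes are drawn from this tree, they all reach their assigned leaves with probability at least $m^{-m}$. So the law $G_m$ of $m$ episodes from a random decoy satisfies
$$G_m\ge(2m)^{-m}\,\mathsf K\nu_m/|\nu_m|.\tag{3}$$

### C.2 The lower bound

**Theorem 8.** *There is a constant $C$ such that, if $d\ge C$, $C\log d\le L\le\log^2d$, $\ell\ge L^2$ and $0<\epsilon\le1/4$, then*
$$N^*(L,d,\ell,\epsilon)\ge\Psi(d,\ell,\epsilon)/(\log d)^C.$$

*Proof.* We first choose the parameters. Set
$$d'=\frac d{5C_1L\log_2d},\qquad t=\lfloor\ell/L^2\rfloor\wedge\lfloor d'^{1/5}\rfloor,$$
$$N=\left\lfloor\frac c{\log d}\min\left\{\frac{(d't)^{2/3}}{\epsilon^{8/3}},\ \frac{d'^{3/4}t^{1/4}}{\epsilon^2}\right\}\right\rfloor$$
for a small constant $c$. For either value of $t$ we have $N\ge\Psi/(\log d)^C$, so it suffices to show that $N$ sequences are not enough.

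Let $R=200N\wedge\lfloor d'/(4t)\rfloor$, and let $s=2^J$ be the largest power of two not exceeding $d'/R$. Then $s\ge2t$ and $d'/2\le Rs\le d'$. Put $\lambda_0=1/100$ and $\lambda=18N\epsilon^2/R$. We have $\lambda\le\lambda_0$, because $\epsilon\le1/4$ and $N\epsilon^2\le cd'^{3/4}t^{1/4}\le cd'/t$.

Make each of the $R$ clusters informative or a decoy, independently and with equal probability. Give informative clusters weight $\lambda/2$, decoys weight $\lambda_0/2$, and the empty sequence weight $2N$. Dividing by the total weight $W\in[2N,3N]$ defines $p$ and $q$. By Lemma 6 these have at most $d$ transitions and lengths at most $3LJt\le\ell$. So $p,q\in\mathcal M_L(d,\ell)$.

Under the null, $p=q$. Under the alternative, $p$ and $q$ have disjoint supports within informative clusters and agree elsewhere. With probability at least $0.99$ there are at least $R/3$ informative clusters, and then $H^2(p,q)\ge R\lambda/(18N)=\epsilon^2$.

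Give the tester a Poisson$(W)$ number of sequences from each model. With probability at least $0.99$, both numbers are at least $N$. The records from different clusters are now independent, and the numbers of empty sequences carry no information. A cluster yields Poisson$(\lambda)$ or Poisson$(\lambda_0)$ episodes, each equally likely to come from either model.

Write $f_\lambda$ for the Poisson mass function. By Lemma 7 and (3), the $\chi^2$ divergence of one cluster's record under the alternative from its law under the null is at most
$$\sum_{m\ge2}\frac{f_\lambda(m)^2}{2f_{\lambda_0}(m)}(2m)^m|\nu_m|^2\lesssim\frac{J^2}{s^2t^2}\sum_{m\ge2}\left(\frac{18e\lambda^2}{\lambda_0}\right)^m\lesssim\frac{\lambda^4J^2}{s^2t^2}.$$
Multiplying by the number of clusters gives
$$\frac{R\lambda^4J^2}{s^2t^2}\lesssim\frac{J^2(N\epsilon^2)^4}{R\,d'^2t^2}\lesssim J^2\max\left\{\frac{N^3\epsilon^8}{(d't)^2},\ \frac{N^4\epsilon^8}{d'^3t}\right\}\lesssim c^3.$$
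The quantity $1+\chi^2$ is multiplicative over independent records. For small $c$, the two laws of the full data are therefore within total variation $0.1$. A test as in Definition 1 using $N$ sequences would separate them by more than $0.7$, a contradiction. $\square$

## D Testing in the infinite $L$ case

So far the lag has been known. In this section we allow it to be unbounded, and we allow distributions that are not Markov at any lag.

### D.1 The Bayes factor

We use the sampling scheme of [1, Section G.2]. Each of $N$ sequences independently joins sample $Z_1$ with probability $\beta\in(0,1)$, and otherwise joins $Z_2$. Sequences in $Z_j$ are drawn from $p_j$, and $Z$ is the pooled sample.

Let $m_L$ be the marginal likelihood under independent Dirichlet$(\alpha_{k,b})_b$ priors on $\mathcal M_L$. As in [1, Condition 29], assume that the $\alpha_{k,b}$ are uniformly bounded away from zero and infinity. For a prior $\pi$ on lags, put
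$$m=\sum_L\pi(L)m_L,\qquad\mathrm{BF}=\frac{m(Z)}{m(Z_1)m(Z_2)}.$$
Consistency means that, in probability, $\mathrm{BF}\to\infty$ when $p_1=p_2$ and $\mathrm{BF}\to0$ otherwise.

*Remark 1.* If $\pi$ has a largest lag $L$, consistency fails under an alternative. The uniform distributions on $\{0\,0^L0,\ 1\,0^L1\}$ and $\{0\,0^L1,\ 1\,0^L0\}$ have the same expected transition counts at lag $L$. So $\mathrm{BF}\to\infty$ by [1, Remark 4].

We now show that every other prior fails under the null. Order estimation and hierarchical regression are known to fail through overfitting [13, 14]. Here the cause is underfitting: the selected lag treats repeated copies of one variant within a sequence as independent observations. The category formulation follows Freedman [15].

Let $\mathcal P_t$ be the set of distributions with $\mathbb E e^{t|X|}<\infty$, under the complete metric $\sum_Xe^{t|X|}|p(X)-q(X)|$.

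**Theorem 9.** *Say $\pi$ has infinite support and $t>0$. For a comeagre set of $p^*\in\mathcal P_t$, if $p_1=p_2=p^*$ then $\mathrm{BF}\to0$ in probability along a subsequence of sample sizes.*

*Proof.* Let $\mathcal U_J$ be the set of $p$ for which $\mathbb P(\mathrm{BF}<1/J)>1-1/J$ for some $N\ge J$. This set is open, so by Baire's theorem it suffices to show that it is dense. Fix a distribution $q$ supported on lengths at most $n_0$. Such distributions are dense in $\mathcal P_t$. Constants below may depend on $q,t,\beta$ and the Dirichlet bounds.

*Part one: construction.* Let $u_L=L-\log\pi(L)$. Let $\lambda$ minimize $u_L/\sqrt L$ over $L\ge L_0$; a minimizer exists because $u_L\ge L$. All limits are taken as $L_0\to\infty$. Set
$$u=u_\lambda,\qquad\Delta=\lambda^5,\qquad r=\lambda^7,\qquad T=\lambda^2+\lceil\lambda u/r\rceil.$$

For $0\le i<r$, let $W_i$ be $01110$ followed by the $\lceil\log_2r\rceil$ binary digits of $i$, each followed by $0$. Put $w=|W_i|+2=O(\log\lambda)$. For $y\in\{0,1\}$ define the tandem repeat
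$$x_{i,y}=0^{n_0}\big((W_i00)^{\Delta-1}W_i1y\big)^T\,\mathtt{stop},$$
which has length $z=n_0+T\Delta w+1$. Inside the repeat, any $2w$ consecutive letters determine $i$ and the position within a block.

Let $p=(1-\omega)q+\omega\,\mathrm{Unif}\{x_{i,y}\}$ with $\omega=e^{-2tz}$, and take $N=\lceil r/\omega\rceil$. Then $p\to q$ in $\mathcal P_t$, and $\log N=o(rT)$.

Call $i$ *split* if $Z_1$ contains one $x_{i,0}$, $Z_2$ contains one $x_{i,1}$, and there are no other repeats with index $i$. By Chebyshev's inequality, with probability tending to one there are $M\le2r$ repeats and at least $cr$ split indices. We work on this event.

Call the first $P=n_0+2w\le\lambda$ positions the *head*. At any lag $L\ge P$, the kmers used in the head record the entire prefix and are not used later. Let $Q(Z)$ be the maximized likelihood of the head positions. It does not depend on $L\ge P$, and $Q(Z)\le Q(Z_1)Q(Z_2)$.

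If $Z$ contains $a_{i,y}$ copies of $x_{i,y}$, define
$$E(Z)=\sum_{i,y}a_{i,y}\log\frac{a_{i,0}+a_{i,1}}{a_{i,y}}.$$
By concavity of entropy, every index contributes nonnegatively to $E(Z)-E(Z_1)-E(Z_2)$. Each split index contributes $2\log2$, so this difference is at least $cr$.

*Part two: the separate samples.* The Dirichlet marginal likelihood at a kmer is at least its maximized likelihood times $(1+\#k)^{-C}$, where $\#k$ is the total count. At lag $\lambda$, the finitely many kmers used by $q$ cost $O(\log N)$ on the log scale. There are $O(r\lambda)$ other kmers, each with count at most $Mz$. Since $T\ge\lambda^2$, the total cost is $o(rT)$. Also $-\log\pi(\lambda)\le u=o(rT)$.

Outside the head, use the following parameters for $Z_j$. After $W_i$, emit $1$ with probability $1/\Delta$. After $W_i1$, emit $y$ with its frequency among the repeats of index $i$ in $Z_j$. After $W_i1y$, stop with probability $1/T$. All other steps are deterministic. Since $(1-1/\Delta)^{\Delta-1}\ge e^{-1}$ and $M\log(eT)=o(rT)$,
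$$\log\big(m(Z_1)m(Z_2)\big)\ge\log Q(Z)-MT\log(e\Delta)-T\big(E(Z_1)+E(Z_2)\big)-o(rT).\tag{4}$$

*Part three: the pooled sample.* For $L\le\lambda^4$, bound $m_L(Z)$ by the maximized likelihood at lag $\lambda^4$. In each of the $T$ periods of a repeat, the kmer ending $\cdots W_i00W_i$ is followed once by $1$ and at least $\Delta'=\Delta-1-\lambda^4$ times by $0$. The kmer ending $\cdots W_i00W_i1$ is followed by $y$ and does not depend on $y$. Keep only these factors and the head. Since $v(1-v)^{\Delta'}\le1/(e\Delta')$,
$$\log m_L(Z)\le\log Q(Z)-MT\log(e\Delta')-TE(Z).$$
As $\Delta'/\Delta\to1$, comparison with (4) shows that these lags contribute at most $e^{-crT+o(rT)}$ to $\mathrm{BF}$.

For $L>\lambda^4$, each observed index $i$ uses $(L\wedge z)-P$ distinct prefix kmers after the head, and these differ between indices. The first letter seen after each kmer has prior predictive probability bounded away from one. Hence
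$$m_L(Z)\le Q(Z)e^{-c'r(L\wedge z)}.$$
The right side of (4) is $\log Q(Z)-O(rT\log\lambda)$. Lags $L\ge z$ are thus negligible, because $z\ge T\lambda^5$.

For $\lambda^4<L<z$, the choice of $\lambda$ gives $u_L\ge u\lambda^{3/2}$. Eventually, for all such $L$,
$$-\log\pi(L)+c'rL\ge L+u\lambda^{3/2}+c'r\lambda^4/2.$$
Since $rT\le2r\lambda^2+\lambda u$, the last two terms together dominate $rT\log\lambda$. The first term makes the sum over $L$ converge. Therefore $\mathrm{BF}\to0$ on our event, and $p\in\mathcal U_J$ for large $L_0$. $\square$

### D.2 An adaptive test

The failure above arises when the Markov assumption is false under the null. We can protect Algorithm 1 against this by also running it on two parts of the same dataset.

**Theorem 10.** *For each $\gamma\in(0,1/2]$ there is a test, using $N$ sequences from each of $p$ and $q$ and no other input, with the following properties.*

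*1) If $p=q$ is any distribution on $S$, it rejects with probability at most $\gamma$, for every $N$.*

*2) If $p\ne q$ are any distributions on $S$, it rejects with probability tending to one.*

*3) Say $p,q\in\mathcal M_L(d,\ell)$ and $H(p,q)\ge\epsilon$, with $d\ge2$ and $\epsilon\le1/2$. With $\Lambda=\log(d/\epsilon)$, it rejects with probability at least $1-\gamma$ whenever*
$$N\ge C\,\Psi(d,\ell,\epsilon)\,\Lambda^3\log(L\Lambda/\gamma).$$

*Proof.* Consider tuples $\vartheta=(L,d,\ell,\epsilon)$ in which $d$ and $1/\epsilon$ are powers of two greater than one, and $\ell$ is either infinite or a power of two at most $d$. Give them weights $w_\vartheta\ge c(L\Lambda)^{-C}$ summing to at most one. Let $\phi_\vartheta\in\{0,1\}$ indicate rejection by Algorithm 1 with these parameters, using $N_\vartheta$ sequences per sample. Set $r_\vartheta=\lceil13\log(2/(\gamma w_\vartheta))\rceil$.

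For every $\vartheta$ with $2r_\vartheta N_\vartheta\le N$, form disjoint groups $X_i,X_i'$ from the first dataset and $Y_i$ from the second, for $i\le r_\vartheta$. Each group has size $N_\vartheta$. Reject if the average of
$$\phi_\vartheta(X_i,Y_i)-\phi_\vartheta(X_i,X_i')$$
is at least $0.4$. Also reject if the two empirical frequencies of some sequence differ by more than $3\sqrt{\log(8/\gamma)/N}$.

If $p=q$, the displayed differences are iid in $[-1,1]$ with mean zero, whether or not $p$ is Markov. By Hoeffding's inequality, $\vartheta$ causes rejection with probability at most $e^{-0.08r_\vartheta}\le\gamma w_\vartheta/2$. The Dvoretzky–Kiefer–Wolfowitz inequality, applied to an enumeration of $S$, bounds the error of the frequency check by $\gamma/2$. This proves (1). The frequency check and the law of large numbers give (2).

For (3), round $d$ and $\ell$ up and $\epsilon$ down to an allowed tuple. This changes $\Psi$ by at most a constant factor, since $\Psi$ does not depend on $\ell\ge d^{1/5}$. By Theorem 5 the displayed differences have mean at least $0.8$. Hoeffding's inequality completes the proof. $\square$

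### D.3 Use in practice

Algorithm 1 uses kmer counts for individual sequences, whereas the BEAR Bayes factor uses only totals for each dataset. We have not optimized constants or logarithmic factors, and we have not evaluated the test on data.

Theorem 8 concerns sparse de Bruijn graphs, in which only a small fraction of possible kmers occur. It does not settle the dense case $d\asymp|\mathcal B|^{L+1}$, where Theorem 5 still gives an upper bound. Theorem 9 concerns fixed Dirichlet parameters and unbounded lags, and does not conflict with the bounded-lag results of [1].
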